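# Gaining or Losing Perspective on a Simplex: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indicator variable in a mixed-integer nonlinear model often decides whether a vector is zero or lies in a simplex, where it incurs a convex cost. Xu and Lee compared the perspective and naïve relaxations of this disjunction by volume. For powers of linear forms, they showed that the perspective relaxation removes a fraction of the volume that is bounded away from zero. For exponential and log-sum-exp costs on certain growing simplices, they showed that the fraction tends to zero. We give short, self-contained proofs of these results. Changing the order of integration replaces a Fourier transform, a residue computation and a recurrence. Bessel's inequality replaces Hunter's theorem on symmetric polynomials and gives a better constant.

**Keywords:** mixed-integer nonlinear optimization · perspective · simplex · volume · integration

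## 1 Introduction

The perspective reformulation gives the convex hull of an on/off disjunction with a convex cost (see [GL10]), but it usually calls for a conic solver. The naïve relaxation is weaker and suits general nonlinear solvers, so it is useful to know how much it gives up. Volume was proposed as a way to compare relaxations in [LM94], and it was applied to this pair, for univariate costs, in [LSS22]. Xu and Lee treated multivariate costs on a simplex in [XL24], and on a box in [XL25].

The main result of [XL24] is a comparison in three parts: powers (Thms. 4.6 and 4.9), exponentials (Thms. 4.12 and 4.13), and log-sum-exp (Thm. 4.17). No one part is singled out there, so we prove all three at full strength, together with the volume formulae on which they rest (Thms. 2.2, 2.3 and 4.2). The table shows what is simplified.

| Cost | Tools in [XL24] | Tools here |
|---|---|---|
| Even power | An expansion from [BBD+11], then Hunter's inequality [Hun77] | Bessel's inequality |
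| Exponential | Barvinok's Fourier formula, a contour integral with a pole of order $d$, a recurrence, and a double sum | Taylor's formula and one univariate integral |
| Log-sum-exp | Comparison with the maximum, a Laplace-transform identity, and exponential order statistics | Comparison with the maximum |

Hunter's inequality is itself proved by induction on the degree, through an analysis of critical points on a sphere. That method is developed further in [BP25, BTT26]. The closest result to our Lemma 3.1(ii) is that of Garcia and Volčič [GV25], who bound complete homogeneous symmetric polynomials below by power sums, with a constant that is optimal for noncommuting variables. We offer a short proof of the scalar inequality and claim no priority for its constant.

**Organization and contributions.** Section 2 recalls the volume formulae, with essentially the argument of [XL24, XL25]. Section 3 proves two lemmas, which contain the main simplifications. Section 4 deduces the comparison. There the bound for even powers $q\ge4$ is strictly stronger than in [XL24, Thm. 4.9], and the log-sum-exp limit acquires a rate. Section 5 concludes. No proof depends on a cited result.

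**Notation.** Vectors are bold, $\mathbf e_j$ is a standard unit vector, and $\mathbf 1$ is the all-ones vector. Throughout,
$$J:=\operatorname{conv}\{\mathbf v_0,\dots,\mathbf v_d\}\subset\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$$
is a $d$-simplex, and $V:=d!\operatorname{vol}(J)$. On the standard simplex $\Delta_d:=\{(t_1,\dots,t_d)\ge\mathbf 0: t_1+\dots+t_d\le1\}$, we put
$$t_0:=1-t_1-\dots-t_d,\qquad \mathbf t:=(t_0,\dots,t_d),\qquad d\mathbf t:=dt_1\cdots dt_d .$$
The map $\mathbf x(\mathbf t):=\sum_{j=0}^d t_j\mathbf v_j$ takes $\Delta_d$ onto $J$, with Jacobian $V$. Integration over $\Delta_d$ is symmetric in $t_0,\dots,t_d$, and $\operatorname{vol}(\Delta_d)=1/d!$. Hence $\int_{\Delta_d}t_j\,d\mathbf t=1/(d+1)!$.

Let $f$ be continuous and convex on $\operatorname{conv}(J\cup\{\mathbf 0\})$, with $f(\mathbf 0)=0$. Let $\mu$ be the affine function that interpolates $f$ at the vertices of $J$. The *perspective relaxation* and the *naïve relaxation* are
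$$
\begin{aligned}
P&:=\{\mathbf 0\}\cup\{(\mathbf x,y,z):\ z\mu(\mathbf x/z)\ge y\ge zf(\mathbf x/z),\ \ \mathbf x\in zJ,\ \ 0<z\le1\},\\
P^0&:=\{\mathbf 0\}\cup\{(\mathbf x,y,z):\ z\mu(\mathbf x/z)\ge y\ge f(\mathbf x),\ \ \mathbf x\in zJ,\ \ 0<z\le1\}.
\end{aligned}
$$
Convexity gives $f(\mathbf x)\le zf(\mathbf x/z)\le z\mu(\mathbf x/z)$, so $P\subseteq P^0$. The *cut-off ratio* is
$$\rho:=\frac{\operatorname{vol}(P^0)-\operatorname{vol}(P)}{\operatorname{vol}(P^0)}.$$

## 2 Volumes of the two relaxations

Both volumes are determined by $V$ and three numbers:
$$
F:=\sum_{j=0}^d f(\mathbf v_j),\qquad
A:=\int_{\Delta_d}f(\mathbf x(\mathbf t))\,d\mathbf t,\qquad
B:=\int_0^1z^d\int_{\Delta_d}f(z\mathbf x(\mathbf t))\,d\mathbf t\,dz .
$$

**Theorem 2.1** ([XL24, Thms. 2.2 and 2.3]). *We have*
$$
\frac{\operatorname{vol}(P)}V=\frac F{(d+2)!}-\frac A{d+2},\qquad
\frac{\operatorname{vol}(P^0)}V=\frac F{(d+2)!}-B .
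$$
*The first formula needs only that $f$ is continuous and convex on $J$.*

*Proof.* For fixed $z$, substitute $\mathbf x=z\mathbf x(\mathbf t)$, so that $d\mathbf x=Vz^d\,d\mathbf t$. The upper bound on $y$ becomes $z\sum_jt_jf(\mathbf v_j)$. The lower bounds become $zf(\mathbf x(\mathbf t))$ and $f(z\mathbf x(\mathbf t))$. Against $z^d\,d\mathbf t\,dz$, these three functions integrate to $F/(d+2)!$, $A/(d+2)$ and $B$. ∎

**Corollary 2.2** ([XL24, Thm. 4.2]). *Suppose that $q\ge1$ and $f(z\mathbf x)=z^qf(\mathbf x)$ for $0\le z\le1$. Then $A=(q+d+1)B$, and*
$$\operatorname{vol}(P^0)-\operatorname{vol}(P)=\frac{q-1}{d+2}\,VB=\frac{q-1}{(d+2)(q+d+1)}\int_Jf(\mathbf x)\,d\mathbf x .$$

*Proof.* We have $B=A\int_0^1z^{q+d}\,dz$ and $VA=\int_Jf$. Now subtract the formulae of Theorem 2.1. ∎

## 3 Two integrals over a simplex

Both lemmas undo a slicing. Cutting the orthant by the hyperplanes $s_0+\dots+s_d=z$ gives, for measurable $g\ge0$,
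$$
\int_{\mathbb R^{d+1}_{\ge0}}g(\mathbf s)\,d\mathbf s=\int_0^\infty z^d\int_{\Delta_d}g(z\mathbf t)\,d\mathbf t\,dz. \tag{1}
$$
On the left side, we can integrate in a single coordinate $s_j$ with the others held fixed.

### 3.1 Powers of linear forms

**Lemma 3.1.** *For $\mathbf 0\ne\mathbf a=(a_0,\dots,a_d)$, in either case below, let*
$$\theta:=\frac{\Gamma(q+d+1)}{\Gamma(q+1)}\cdot\frac{\int_{\Delta_d}(\mathbf a^{\mathsf T}\mathbf t)^q\,d\mathbf t}{\sum_ja_j^q}.$$

*(i) If $q\ge1$ and $\mathbf a\ge\mathbf 0$, then $\theta\ge1$. Moreover, with $a_k=\max_j a_j$, we have $\theta\to1$ when $a_j/a_k\to0$ for all $j\ne k$.*

*(ii) If $q=2r$ for a positive integer $r$, then $\theta\ge1\big/\binom{2r}r$.*

*Proof.* Let $X_0,\dots,X_d$ be independent random variables with density $e^{-x}$ on $[0,\infty)$, and let $S:=\sum_ja_jX_j$. Taking $g(\mathbf s)=(\mathbf a^{\mathsf T}\mathbf s)^qe^{-\mathbf 1^{\mathsf T}\mathbf s}$ in (1) gives
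$$\theta=\frac{\mathbb E[S^q]}{\Gamma(q+1)\sum_ja_j^q}.$$

(i) We have $S^q\ge\sum_ja_j^qX_j^q$ and $\mathbb E[X_j^q]=\Gamma(q+1)$, so $\theta\ge1$. The limit holds because $\theta$ is continuous in $\mathbf a$, invariant under positive scaling, and equal to $1$ at the standard unit vectors.

(ii) The polynomial
$$L(x):=\frac{(-1)^r}{r!}\,e^x\frac{d^r}{dx^r}\big(x^re^{-x}\big)$$
has leading term $x^r/r!$. Let $p$ be a polynomial of degree at most $r$, so that $p^{(r)}$ is a constant. Integrating by parts $r$ times, with all boundary terms zero, we get
$$\mathbb E[p(X_j)L(X_j)]=\frac1{r!}\int_0^\infty p^{(r)}x^re^{-x}\,dx=p^{(r)}. \tag{2}$$
The choices $p=1$ and $p=L$ show that each $L(X_j)$ has mean $0$ and variance $1$. Being independent, $L(X_0),\dots,L(X_d)$ are therefore orthonormal.

With the other variables fixed, $S^r$ is a polynomial in $X_j$ whose $r$-th derivative is $r!\,a_j^r$. So (2) gives $\mathbb E[S^rL(X_j)]=r!\,a_j^r$, and Bessel's inequality yields
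$$\mathbb E[S^{2r}]\ge(r!)^2\sum_ja_j^{2r}.\qquad ∎$$

The passage to exponential variables is classical (see [Las21]), and [XL24] mentions it in connection with positive definiteness. Part (i) is the argument of [XL24, Lem. 4.5]. Up to sign, $L$ is the Laguerre polynomial, given by Rodrigues' formula (see [Sze75, Sec. 5.1]).

### 3.2 Exponentials of linear forms

Let $R(w):=\int_{\Delta_d}e^{wt_0}\,d\mathbf t$, a positive increasing function of $w\in\mathbb R$. By symmetry, we may replace $t_0$ by $t_1$. The slice $t_1=\tau$ of $\Delta_d$ has volume $(1-\tau)^{d-1}/(d-1)!$. So Taylor's formula with integral remainder gives, for $w\neq0$,
$$
R(w)=\int_0^1\frac{(1-\tau)^{d-1}}{(d-1)!}\,e^{w\tau}\,d\tau=\frac1{w^d}\Big(e^w-\sum_{j=0}^{d-1}\frac{w^j}{j!}\Big). \tag{3}
$$

**Lemma 3.2.** *Suppose that $\ell(\mathbf s):=\alpha s_0+\beta(s_1+\dots+s_d)$, with $\alpha,\beta\in\mathbb R$. Then*
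$$
\int_{\Delta_d}e^{\ell(\mathbf t)}\,d\mathbf t=e^\beta R(\alpha-\beta),\qquad
\alpha\int_0^1z^d\int_{\Delta_d}e^{z\ell(\mathbf t)}\,d\mathbf t\,dz=e^\beta\big(R(\alpha-\beta)-R(-\beta)\big).
$$

*Proof.* The first formula holds because $\ell(\mathbf t)=\beta+(\alpha-\beta)t_0$.

By (1), the double integral is the integral of $e^{\ell(\mathbf s)}$ over $\{\mathbf s\ge\mathbf 0:s_0+\dots+s_d\le1\}$. Fix $(s_1,\dots,s_d)=(t_1,\dots,t_d)\in\Delta_d$. Then $s_0$ ranges over $[0,t_0]$, and $\alpha\int_0^{t_0}e^{\alpha s_0}\,ds_0=e^{\alpha t_0}-1$. Hence the left side of the second formula equals
$$\int_{\Delta_d}e^{\beta(1-t_0)}\big(e^{\alpha t_0}-1\big)\,d\mathbf t=e^\beta\big(R(\alpha-\beta)-R(-\beta)\big).\qquad ∎$$

The second formula is an instance of the recurrence for divided differences in Hermite–Genocchi form (see [dB05]). It is also an instance of the reduction of an exponential integral over a polytope to its facets (see [Bar93]). What matters here is that it evaluates $B$ directly.

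## 4 Comparing the relaxations

### 4.1 Power functions

Let
$$K:=\frac{\Gamma(q+d+2)}{(d+1)!\,\Gamma(q+1)}.$$

**Theorem 4.1.** *Suppose that $f(\mathbf x)=(\mathbf c^{\mathsf T}\mathbf x)^q$ with $\mathbf c\ne\mathbf 0$, and let $a_j:=\mathbf c^{\mathsf T}\mathbf v_j$.*

*(i) If $q>1$ and all $a_j\ge0$, then*
$$\rho\ge\frac{q-1}{K-(d+2)}>0 .$$
*With $a_k=\max_ja_j$, the ratio $\rho$ tends to this bound when $a_j/a_k\to0$ for all $j\ne k$.*

*(ii) If $q=2r$ for a positive integer $r$, then*
$$\rho\ge\frac{q-1}{\binom{2r}rK-(d+2)}>0 .$$

*Proof.* Because $J$ is full dimensional, $\mathbf a\ne\mathbf 0$, and so $B>0$. By the definition of $\theta$ and the relation $A=(q+d+1)B$, we have $F=(d+1)!\,KB/\theta$. Theorem 2.1 and Corollary 2.2 now give
$$
\operatorname{vol}(P^0)=\frac{VB}{d+2}\Big(\frac K\theta-(d+2)\Big),\qquad
\operatorname{vol}(P^0)-\operatorname{vol}(P)=\frac{VB}{d+2}\,(q-1).
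$$
The second quantity is positive, hence so is the first. Thus
$$\rho=\frac{q-1}{K/\theta-(d+2)},$$
with a positive denominator. Apply Lemma 3.1. ∎

Part (i) is [XL24, Thm. 4.6]. For $d=1$, it is the bound $2/(q+4)$ of [LSS22]. Part (ii) implies the remaining bound for powers.

**Corollary 4.2** ([XL24, Thm. 4.9]). *In case (ii),*
$$\rho\ge\frac{q-1}{2^r\,r!\,K-(d+2)}.$$

*Proof.* We have $\binom{2r}r=2^rr!\prod_{i=1}^r\frac{2i-1}{i^2}\le2^rr!$. ∎

The last inequality is strict for $r\ge2$. For $q=4,6,8$, the factors $8,48,384$ are replaced by $6,20,70$.

### 4.2 Exponential functions

**Theorem 4.3** ([XL24, Thm. 4.12]). *Suppose that $f(\mathbf x)=e^{\mathbf c^{\mathsf T}\mathbf x}-1$, where $\mathbf c^{\mathsf T}\mathbf v_0=\alpha$ and $\mathbf c^{\mathsf T}\mathbf v_j=\beta$ for $j=1,\dots,d$. Then, with $R$ as in (3),*
$$
\begin{aligned}
\frac{\operatorname{vol}(P)}V&=\frac{e^\alpha+de^\beta}{(d+2)!}-\frac{e^\beta R(\alpha-\beta)}{d+2},\\
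\frac{\operatorname{vol}(P^0)}V&=\frac{e^\alpha+de^\beta+1}{(d+2)!}-e^\beta\,\frac{R(\alpha-\beta)-R(-\beta)}\alpha .
\end{aligned}
$$
*For $\alpha=0$, the last quotient is read as $R'(-\beta)$.*

*Proof.* Here $F=e^\alpha+de^\beta-(d+1)$. For $\alpha\ne0$, Lemma 3.2 gives
$$
A=e^\beta R(\alpha-\beta)-\frac1{d!},\qquad
B=e^\beta\,\frac{R(\alpha-\beta)-R(-\beta)}\alpha-\frac1{(d+1)!}.
$$
These extend to $\alpha=0$ by continuity. Substitute in Theorem 2.1. ∎

**Theorem 4.4** ([XL24, Thm. 4.13]). *Suppose that $f(\mathbf x)=e^{\mathbf 1^{\mathsf T}\mathbf x}-1$, and let $u\to\infty$.*

*(a) If $\mathbf v_0=ku\mathbf 1$ with $k>0$ fixed, and $\mathbf v_j=\mathbf v_0-u\mathbf e_j$ for $j=1,\dots,d$, then $u^d\rho\to(d+1)!$.*

*(b) If $\mathbf v_0\in\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$ is fixed, and $\mathbf v_j=\mathbf v_0+u\mathbf e_j$ for $j=1,\dots,d$, then $u\rho\to d+1$.*

*Proof.* Theorem 4.3 applies in both cases, with $\alpha>0$. Put
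$$
N:=e^\alpha+de^\beta+1,\qquad W:=e^\beta R(\alpha-\beta),\qquad
\varepsilon:=\frac1\alpha\Big(1-\frac{R(-\beta)}{R(\alpha-\beta)}\Big).
$$
Then
$$\rho=\frac{1+(d+1)!\,W-(d+2)!\,\varepsilon W}{N-(d+2)!\,\varepsilon W}.$$
So $\rho\sim(d+1)!\,W/N$, provided that $\varepsilon\to0$, $W\to\infty$ and $W=O(N)$. By (3),
$$R(u)\sim\frac{e^u}{u^d},\qquad R(-u)\sim\frac1{(d-1)!\,u}.$$

(a) Here $\alpha=kdu$ and $\beta=\alpha-u$. Because $R$ is positive and increasing, $0<\varepsilon<1/\alpha\to0$. Also $W\sim e^\alpha/u^d\to\infty$ and $N\sim e^\alpha$. Hence $\rho\sim(d+1)!/u^d$.

(b) Here $\alpha$ is fixed and $\beta=\alpha+u$. Because $R(-u-\alpha)/R(-u)\to1$, we have $\varepsilon\to0$. Also $W\sim e^\beta/((d-1)!\,u)\to\infty$ and $N\sim de^\beta$. Hence $\rho\sim(d+1)/u$. ∎

### 4.3 The log-sum-exp function

We take $d\ge2$. For $d=1$, the function below is linear, both volumes vanish, and $\rho$ is undefined. The conclusion $\rho\to0$ is [XL24, Thm. 4.17], and the comparison with the maximum comes from there. We do not need the value of its integral.

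**Theorem 4.5.** *Suppose that $f(\mathbf x)=\log\big(\frac1d\sum_{j=1}^de^{x_j}\big)$ and $J=\mathbf v_0+u\Delta_d$, with $\mathbf v_0\in\mathbb R^d_{\ge0}\setminus\{\mathbf 0\}$ fixed. Then $\rho=O(1/u)$ as $u\to\infty$.*

*Proof.* The function $f$ is within $\log d$ of $\max_jx_j$. Hence
$$f(z\mathbf x(\mathbf t))=zu\max\{t_1,\dots,t_d\}+O(1),$$
uniformly in $\mathbf t$ and $z\in[0,1]$. With $M:=\int_{\Delta_d}\max\{t_1,\dots,t_d\}\,d\mathbf t$, this gives
$$F=d\cdot u+O(1),\qquad A=uM+O(1),\qquad B=\frac{uM}{d+2}+O(1).$$
By Theorem 2.1,
$$
\frac{\operatorname{vol}(P^0)-\operatorname{vol}(P)}V=O(1),\qquad
\frac{\operatorname{vol}(P^0)}V=\frac u{d+2}\Big(\frac d{(d+1)!}-M\Big)+O(1).
$$
Finally, $M<\int_{\Delta_d}(t_1+\dots+t_d)\,d\mathbf t=d/(d+1)!$, because $d\ge2$. ∎

## 5 Conclusions

The comparison of Xu and Lee can be proved without the general theory of integration over a simplex. Two observations do the work.

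- The integral $B$ in the naïve volume is an integral over a simplex of dimension $d+1$. For an exponential cost, integrating in one coordinate leaves two Taylor remainders.
- An even power is the square of a polynomial. In exponential coordinates, each vertex supplies one orthogonal component of that polynomial, and Bessel's inequality adds their contributions.

Lemma 3.1(ii) discards all the other components. Keeping some of them is a natural way to sharpen Theorem 4.1(ii), whose best constant we have not determined.

## References

[Bar93] A. I. Barvinok. Computing the volume, counting integral points, and exponential sums. *Discrete Comput. Geom.* 10:123–141, 1993.

[BBD+11] V. Baldoni, N. Berline, J. A. De Loera, M. Köppe, and M. Vergne. How to integrate a polynomial over a simplex. *Math. Comp.* 80:297–325, 2011.

[BP25] S. Brazitikos and C. Pandis. Sharp inequalities for symmetric polynomials, Hunter's conjecture, and moments of exponential random variables. arXiv:2512.12254, 2025.

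[BTT26] S. Brazitikos, C. Tang, and T. Tkocz. Moments of sums of exponentials, beyond CHS. arXiv:2602.03058, 2026.

[dB05] C. de Boor. Divided differences. *Surv. Approx. Theory* 1:46–69, 2005.

[GL10] O. Günlük and J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Math. Program.* 124:183–205, 2010.

[GV25] S. R. Garcia and J. Volčič. A noncommutative generalization of Hunter's positivity theorem. arXiv:2503.12376, 2025.

[Hun77] D. B. Hunter. The positive-definiteness of the complete symmetric functions of even order. *Math. Proc. Cambridge Philos. Soc.* 82:255–258, 1977.

[Las21] J. B. Lasserre. Simple formula for integration of polynomials on a simplex. *BIT Numer. Math.* 61:523–533, 2021.

[LM94] J. Lee and W. D. Morris, Jr. Geometric comparison of combinatorial polytopes. *Discrete Appl. Math.* 55:163–182, 1994.

[LSS22] J. Lee, D. Skipper, and E. Speakman. Gaining or losing perspective. *J. Global Optim.*, 2022. arXiv:2001.01435.

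[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[XL24] L. Xu and J. Lee. Gaining or losing perspective for convex multivariate functions on a simplex. arXiv:2201.07150. Statement numbers refer to the arXiv version.

[XL25] L. Xu and J. Lee. Gaining or losing perspective for convex multivariate functions on box domains. *Math. Program.*, 2025. arXiv:2404.07010.
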